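\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\bar{F}}
\newcommand{\DM}{\textup{DMRD}$(k)$}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=3pt}

\begin{document}

\title{A Heavy-Tailed Convolution Theorem for Linear Demand Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pricing in a linear market whose demand level is a sum of independent, non-negative components. The usual conditions for a unique optimal price, increasing generalized failure rate (IGFR) and decreasing generalized mean residual demand (DGMRD), are lost under addition. Increasing failure rate (IFR) is preserved, but it excludes heavy tails. We prove a convolution theorem that allows them. Call a distribution with tail $\F$ \emph{$k$-regular} if $\F^{-1/k}$ is convex. For $k>1$, the mean residual demand $\m$ and the hazard rate $\h$ of any sum of independent, non-negative, $k$-regular variables satisfy
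\[(k-1)\,\m(t)\le t+k/\h(y),\qquad 0\le y\le t.\]
The inequality is sharp and does not involve the number of summands or their scales. For $k\ge4$ it implies that expected revenue is unimodal and that the revenue-maximizing price is unique. This covers arbitrary sums of independent IFR variables, Pareto and log-logistic variables with tail index at least $4$, and lognormal variables with coefficient of variation at most $1$. For every $k>2$ the same conclusion holds if each summand carries a small enough share of the mean, depending only on $k$. Without that restriction it can fail for $k$ close to $2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem Formulation and Motivation}
A seller posts a price $p$ and sells $(\alpha-p)_+$ units, where the demand level $\alpha\ge0$ is random. Her expected revenue is $p\,\ex(\alpha-p)_+$. Leonardos and Melolidakis \cite{LM} identify the stationary points of this function with the fixed points of the \emph{mean residual demand} (MRD) function $\m(p)=\ex(\alpha-p\mid\alpha>p)$. They show that there is exactly one if $\m(p)/p$ is strictly decreasing and $\ex\alpha^2<\infty$. Distributions for which $\m(p)/p$ is non-increasing are called DGMRD. They include the IGFR distributions of \cite{LP,La} that have a finite mean.

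Both conditions concern the law of $\alpha$ itself. Often, however, $\alpha$ is a total over regions, customer groups or successive shocks, and the modeller has information only about its parts. Neither the IGFR nor the DGMRD property passes from independent parts to their sum \cite{BM,LM}. Unimodality itself can be lost. We show below that two independent Pareto variables of the second kind, each IGFR and of finite variance, can add up to a market whose revenue has two local maxima.

The classical remedy is to assume that every part is IFR, since this property is preserved by convolution \cite{BMP}. But IFR tails decay at least exponentially. The remedy therefore excludes the lognormal, Pareto and log-logistic distributions, which are a main reason for using the generalized classes. Our question is whether some condition on the parts admits such tails and still yields a unique optimal price for the total, however many parts there are.

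\subsection{Model and Results}
Throughout, demand levels and their components are non-negative and have finite mean. For such a variable $Y$ we write $\F(p)=P(Y>p)$ for its tail, $H\le\infty$ for the upper end of its support, and
\[D(p):=\ex(Y-p)_+=\int_p^\infty\F(u)\dd u,\qquad \m(p):=D(p)/\F(p)\quad(p<H).\]
Where a density $f$ exists, $\h=f/\F$ is the hazard rate and $\m'=\h\m-1$. Subscripts indicate the variable when needed. A seller with unit cost $c\ge0$ who faces the demand level $\alpha$ maximizes
\begin{equation}\label{eq:R}
R(p)=(p-c)D_\alpha(p).
\end{equation}
For $c=0$ this is her expected revenue.

For $k>1$, we call $X\ge0$ \emph{$k$-regular} if $\F_X^{-1/k}\colon\mathbb R\to[1,\infty]$ is convex. For a smooth, positive density on an interval this says $(1/\h)'\le1/k$. The condition is standard in mechanism design. It holds for all IFR distributions and permits tails as heavy as $x^{-k}$.

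A sum of $k$-regular variables need be neither $k$-regular nor DGMRD (Example \ref{ex:sharp}). The key step is to find a weaker property that does survive. A $k$-regular variable satisfies $(k-1)\m(t)\le (t-y)+k/\h(y)$ for $y\le t$. We replace the increment $t-y$ by the distance $t$ from the origin:
\begin{equation}\label{eq:main}
(k-1)\,\m(t)\le t+\frac{k}{\h(y)}\qquad\text{for all }0\le y\le t<H.
\end{equation}
We call this property \DM{}. Definition \ref{def} states it without reference to a density. As $k\to\infty$ it becomes the \emph{decreasing MRD} (DMRD) property. Our main result, Theorem \ref{thm:conv}, is the following.
\begin{quote}
\emph{Let $k>1$. If $Y$ is \DM{} and $X$ is $k$-regular and independent of $Y$, then $X+Y$ is \DM{}.}
\end{quote}
Starting from $Y=0$, every sum of independent $k$-regular variables satisfies \eqref{eq:main}, with constants that are already optimal for a single summand. For such a sum $\alpha$ we obtain these consequences.
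\begin{enumerate}
\item If $k\ge4$ and $0\le c\le(1-4/k)\ex\alpha$, then $R$ is unimodal and the optimal price is unique. One further independent summand may be any continuous DMRD variable, possibly with disconnected support (Theorems \ref{thm:price} and \ref{thm:pool}).
\item If $k>2$ and $c=0$, the optimal price is unique provided that no summand has more than a share $\varepsilon(k)$ of the mean (Theorem \ref{thm:pool}). The proviso cannot be dropped for $k$ near $2$ (Example \ref{ex:two}).
\item If $k\ge(n+1)^2$, the Cournot game of $n$ firms with demand intercept $\alpha$ and common unit cost $c\in(0,\ex\alpha)$ has at most one pure equilibrium (Corollary \ref{cor:cournot}).
\end{enumerate}
The number $4$ is the exact threshold for unimodality in the class \DM{}. For the smaller class of sums of $k$-regular variables, we show only that the threshold lies in $(2,4]$.

\subsection{Related Literature}
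Closure properties of the IGFR class are examined in \cite{Pa,La,BM}, and those of the DGMRD class in \cite{LM}. The DGMRD and DMRD conditions are applied to vertical markets in \cite{LMK}, and in \cite{LMc} to the Cournot model of \cite{Lag}.

The closest precedents for Theorem \ref{thm:conv} come from reliability theory. Barlow, Marshall and Proschan \cite{BMP} proved that sums of independent IFR variables are IFR. Bondesson \cite{Bo} showed that the analogue for decreasing mean residual life is false. Kopoci\'nska and Kopoci\'nski \cite{KK} showed that it becomes true when one of the two summands is IFR; see also \cite{SS}. Their theorem is the limit $k\to\infty$ of ours. For general summands, \cite{BLS} studies the hazard rate of the sum at infinity. We know of no earlier condition on the summands that covers both IFR and power-law distributions and gives unimodal revenue for any number of summands.

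The $k$-regular distributions are those with a $(-1/k)$-concave tail in the sense of \cite{CN,Ew}. They are called $(1-1/k)$-strongly regular in \cite{CR} and $(1/k)$-regular in \cite{SSz}. Our reduction to an extremal family, Lemma \ref{lem:local}, adapts the localization principle of Lov\'asz and Simonovits \cite{LS} in the extreme-point form of Fradelizi and Gu\'edon \cite{FG1,FG2}. That idea is theirs, and we include a proof of the version we need. The contribution of this paper is the property \eqref{eq:main}, its preservation, and its use in pricing.

\section{Unimodality of the Seller's Profit: the \texorpdfstring{\DM{}}{DMRD(k)} Property}\label{sec:price}
We say that the hazard rate of $Y$ is \emph{at most $\kappa$ up to $t$} if $y\mapsto e^{\kappa y}\F(y)$ is non-decreasing on $(-\infty,t]$. Equivalently, the law of $Y$ restricted to $(-\infty,t]$ has a density $f\le\kappa\F$.

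\begin{definition}\label{def}
Let $k>1$. A variable $Y\ge0$ with finite mean is \DM{} if, for all $t\ge0$ and $\kappa>0$ such that
\begin{equation}\label{eq:hyp}
(k-1)D(t)>\left(t+k/\kappa\right)\F(t),
\end{equation}
the hazard rate of $Y$ is at most $\kappa$ up to $t$.
\end{definition}

Applying the definition with $\kappa'\downarrow\kappa$ shows that the conclusion also holds whenever $0\le t<H$ and $(k-1)\m(t)-t\ge k/\kappa$. For a right-continuous density, Definition \ref{def} is exactly \eqref{eq:main}. Thus a large residual demand at one price bounds the hazard rate at \emph{all} lower prices. This is what the seller's problem requires.

\begin{theorem}\label{thm:price}
\leavevmode
\begin{enumerate}
\item Let $\alpha$ be \DM{} with $k\ge4$ and $\mu:=\ex\alpha>0$, and let $0\le c\le(1-4/k)\mu$. Then $\m(p)=p-c$ has exactly one solution $p^*$ in $[c,H)$. The profit $R$ is strictly increasing and strictly concave on $[c,p^*]$, and strictly decreasing on $[p^*,H)$. In particular, $p^*$ is the unique optimal price.
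\item For every $1<k<4$ there is a \DM{} distribution whose expected revenue is not unimodal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $p<H$, the right derivative of $R$ is $\F(p)\left(\m(p)-p+c\right)$. Let
\[I:=\{p\in[c,H):\m(p)\ge p-c\}.\]
Since $\m(p)\ge\mu-p$, the set $I$ contains $p_0:=(\mu+c)/2$.

Take any $p\in I$ with $p\ge p_0$. The bound on $c$ gives $(k-4)p\ge(k-4)p_0\ge(k-2)c$, that is, $(k-2)(p-c)\ge2p$. Hence
\[(k-1)\m(p)-p\ge(k-1)(p-c)-p\ge k(p-c)/2,\]
so the hazard rate is at most $2/(p-c)$ up to $p$. It follows that $R'$ is absolutely continuous on $[c,p]$, and that
\[R''(y)=(y-c)f(y)-2\F(y)<0\qquad\text{for almost all }y\in(c,p).\]
As $R'(p)\ge0$, we get $R'>0$ on $[c,p)$. The hazard bound also gives $\F(p)\ge e^{-2p/(p-c)}\ge e^{2-k}$.

Therefore $I$ is a bounded interval. Let $p^*:=\sup I$. Letting $p\uparrow p^*$ in $D(p)\ge(p-c)\F(p)$ shows that $D(p^*)>0$ and $p^*\in I$. So the previous paragraph applies to $p^*$. On $(p^*,H)$ the right derivative of $R$ is negative, and right-continuity gives $\m(p^*)=p^*-c$.

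(ii) Choose $b>2$ with $(k-2)b<k$, and let $\delta\ge0$. Let $\h=1$ on $[0,b)$ and $\h=1/(b+\delta)$ on $[b,\infty)$. Then
\[\m(y)=1+(b+\delta-1)e^{y-b}\quad(0\le y\le b),\qquad \m(y)=b+\delta\quad(y\ge b).\]
For small $\delta$, the inequality $(k-1)\m(y)\le y+k$ holds at $y=b$ by the choice of $b$. It holds at $y=0$ because $(b-1)e^{-b}\le e^{-2}<1/3$. By convexity it holds on $[0,b]$, and hence for all $y\ge0$. Since $\h\le1$, the distribution is \DM{}.

For $\delta=0$ we have $\m(b)=b$ and $\m'(b-)=b-1>1$, so $\m(y_1)<y_1$ for some $y_1\in(0,b)$. This persists for small $\delta>0$, and then $\m(b)>b$. Revenue thus falls at $y_1$ and rises at $b$.
\end{proof}

Even when they are not unique, the fixed points can be located.

\begin{lemma}\label{lem:locate}
Let $\alpha$ be \DM{} with $k>2$, mean $\mu$ and variance $\sigma^2\le\infty$, and put $K:=k/(k-2)$. If $0<p<H$ and $\m(p)\ge p$, then
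\[\F(p)\ge e^{-K}\qquad\text{and}\qquad 2p\le\mu+\sigma e^{K/2}.\]
\end{lemma}

\begin{proof}
We have $(k-1)\m(p)-p\ge(k-2)p$, so the hazard rate is at most $K/p$ up to $p$. This gives the first bound. By the Cauchy--Schwarz inequality, $2p\le\ex(\alpha\mid\alpha>p)\le\mu+\sigma\F(p)^{-1/2}$.
\end{proof}

As $k\to\infty$, the lower bound on the probability of trade tends to $1/e$, the bound for DMRD demand in \cite{LMK}.

\subsection{Several Sellers: Cournot Competition with Uncertain Demand}
In the model of \cite{Lag,LMc}, each of $n$ firms chooses an output $x_i\ge0$ and earns $x_i\left(D_\alpha(Q)-c\right)$, where $Q=\sum_jx_j$. A pure equilibrium exists when $\alpha$ has a density \cite{Lag}.

\begin{corollary}\label{cor:cournot}
If $\alpha$ is \DM{} with $k\ge(n+1)^2$ and $0<c<\ex\alpha$, then there is at most one pure equilibrium.
\end{corollary}

\begin{proof}
In equilibrium $D(Q)>c$. Otherwise $Q>0$, and an active firm gains by exiting if $D(Q)<c$, or by halving its output if $D(Q)=c$. Hence every firm is active. Since $D$ is convex, the right derivative of a firm's payoff is at least its left derivative, so both vanish at a maximum. Thus $x_i\F(Q)=D(Q)-c$ for all $i$. The outputs are therefore equal, and
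\[\Lambda(Q)=c,\qquad\text{where }\Lambda(y):=D(y)-y\F(y)/n.\]

At any solution $Q>0$ of this equation we have $\m(Q)>Q/n$. Since $k\ge(n+1)^2$, this gives $(k-1)\m(Q)-Q\ge kQ/(n+1)$. So the hazard rate is at most $(n+1)/Q$ up to $Q$, and $n\Lambda'(y)=yf(y)-(n+1)\F(y)<0$ almost everywhere on $(0,Q)$. Hence there is no smaller solution, and there cannot be two.
\end{proof}

\section{Properties of \texorpdfstring{$k$}{k}-Regular and \texorpdfstring{\DM{}}{DMRD(k)} Distributions}

\subsection{The \texorpdfstring{$k$}{k}-Regular Class of Distributions}
From now on $Z$ denotes a Lomax variable (Pareto of the second kind), with $P(Z>x)=(1+x)^{-k}$ for $x\ge0$. It is the boundary case of $k$-regularity. A $k$-regular variable is $k'$-regular for all $1<k'<k$. It can have an atom only at $H$. Constants are $k$-regular, and so is $\min(X,C)$ whenever $X$ is.

\begin{example}[Standard families]\label{ex:families}
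An IFR distribution has $-\ln\F$ convex, so it is $k$-regular for every $k$. Pareto distributions of either kind with shape parameter at least $k$ are $k$-regular. So is the log-logistic distribution $\F(x)=1/(1+x^\beta)$ for $\beta\ge k$, since $1/\h(x)=(x+x^{1-\beta})/\beta$.

For the lognormal distribution with $\ln X\sim N(\nu,\sigma^2)$, put $z=(\ln x-\nu)/\sigma$ and let $M$ be the Mills ratio of the standard normal law. Then $1/\h(x)=\sigma xM(z)$ and $(1/\h)'(x)=(z+\sigma)M(z)-1$. We claim that this is at most $1/4$ when $\sigma^2\le3/4$. For $z\le-\sigma$ this is clear. For $z>-1$, Sampford \cite{Sa} proved $M(z)<4/(3z+\sqrt{z^2+8})$. So it suffices that $16\sigma\le5\sqrt{z^2+8}-z$, and the minimum of the right side is $8\sqrt3$. In particular, every lognormal distribution with coefficient of variation at most $1$, that is, with $\sigma^2\le\ln2$, is $4$-regular.
\end{example}

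\begin{lemma}\label{lem:regular}
If $X$ is $k$-regular, then $\h\m\le k/(k-1)$ on $[0,H)$. If moreover $k>2$, then $\ex X^2\le\frac{2(k-1)}{k-2}(\ex X)^2$.
\end{lemma}

\begin{proof}
Take the right-continuous version of $\h$. The tangent to $\F^{-1/k}$ at $t$ gives $\F(t+x)\le\F(t)\left(1+x\h(t)/k\right)^{-k}$ for $x\ge0$. Integration over $x$ proves the first claim, and the same bound shows that $\ex X^2<\infty$ if $k>2$. Now $\m'\le1/(k-1)$, so $\m(t)\le\ex X+t/(k-1)$. Therefore
\[\tfrac12\ex X^2=\int_0^H\m(t)\F(t)\dd t\le(\ex X)^2+\frac{\ex X^2}{2(k-1)}.\qedhere\]
\end{proof}

\subsection{The \texorpdfstring{\DM{}}{DMRD(k)}, DMRD and DGMRD Classes of Distributions}

\begin{lemma}\label{lem:dmrd}
A continuous distribution is DMRD if and only if it is \DM{} for every $k>1$.
\end{lemma}

\begin{proof}
Let $\m$ be non-increasing and let \eqref{eq:hyp} hold. Then $\m>1/\kappa$ on $[0,t]$, so $(\ln D)'=-1/\m\ge-\kappa$ there. Hence $e^{\kappa y}\F(y)=e^{\kappa y}D(y)/\m(y)$ is non-decreasing on $[0,t]$. Also $\F=1$ on $(-\infty,0]$.

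Conversely, letting $k\to\infty$ shows that the hazard rate is at most $1/\m(t)$ up to $t$, for every $t<H$. Since $\m$ is continuous, $\m'=\h\m-1\le0$ almost everywhere.
\end{proof}

The next example shows why the form of \eqref{eq:main} is forced.

\begin{example}[Sharpness of the inequality]\label{ex:sharp}
For $Z$ itself, $(k-1)\m(t)=t+1$ and $\h(0)=k$. So \eqref{eq:main} is an equality at $y=0$ for all $t$, and neither coefficient on its right side can be lowered.

Now let $S=X+Z$, where $X=\min(Z',C)$ and $Z'$ is an independent copy of $Z$. We have
\[f_S(C+)\ge k\F_Z(C),\qquad \F_S(C)\le2\F_Z(C/2)\le2^{k+1}\F_Z(C),\qquad D_S(C)\ge\frac{C\,\F_Z(C)}{k-1}.\]
Hence $\h_S(C+)\ge k2^{-k-1}$, while $\m_S(C)\to\infty$ as $C\to\infty$. The DGMRD property requires $\h(p)\le1/\m(p)+1/p$. So for large $C$ the sum is not DGMRD, and therefore not IGFR. By Lemma \ref{lem:regular}, for any given $k'>1$ it also fails to be $k'$-regular when $C$ is large.

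Finally, for fixed $C$ and $t\to\infty$,
\[(k-1)\m_S(t)-t=\frac{\ex(1+t-X)^{1-k}}{\ex(1+t-X)^{-k}}-t\longrightarrow1-\ex X\ge1-\frac1{k-1}.\]
Taking $y=C$ large, we see that for sums the term $t$ on the right of \eqref{eq:main} cannot be replaced by $t-\theta y$ with any $\theta>0$.
\end{example}

\section{Closure Properties of the \texorpdfstring{\DM{}}{DMRD(k)} Class of Distributions}
We begin with two elementary operations. The first is the analogue of the closure of the DMRD class under concave maps \cite{LM}.

\begin{lemma}\label{lem:ops}
\leavevmode
\begin{enumerate}
\item If $Y$ is \DM{} and $\phi\colon[0,\infty)\to[0,\infty)$ is continuous, non-decreasing and concave, then $\phi(Y)$ is \DM{}. This includes rescaling and shifting to the right.
\item If $Y_n$ are \DM{}, $Y_n\to Y$ in distribution and $\ex Y_n\to\ex Y<\infty$, then $Y$ is \DM{}.
\end{enumerate}
\end{lemma}

\begin{proof}
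In both parts we use that, by right-continuity, \eqref{eq:hyp} persists when $t$ is slightly increased.

(i) Let $W=\phi(Y)$ satisfy \eqref{eq:hyp} at $(w,\kappa)$. If $w<\phi(0)$ there is nothing to prove. Otherwise we may assume $\phi(0)<w<\sup\phi$. Then $w=\phi(t)$ with $t>0$, and the right derivative $s$ of $\phi$ at $t$ is positive and finite. We have $\F_W(\phi(y))=\F_Y(y)$ for $0\le y\le t$. Concavity gives $D_W(w)\le sD_Y(t)$ and $w\ge st$.

So $Y$ satisfies \eqref{eq:hyp} at $(t,s\kappa)$, and $e^{s\kappa y}\F_Y(y)$ is non-decreasing on $(-\infty,t]$. In particular $\F_Y(0)=1$. Since $\phi(y)-sy$ is non-decreasing on $[0,t]$, so is $e^{\kappa\phi(y)}\F_W(\phi(y))$. This is the required conclusion for $W$.

(ii) If $Y$ satisfies \eqref{eq:hyp} at $(t,\kappa)$, it does so at $(t',\kappa)$ for some continuity point $t'>t$ of $\F_Y$. Since $D_{Y_n}(t')=\ex Y_n-\ex\min(Y_n,t')\to D_Y(t')$, so does $Y_n$ for large $n$. The monotonicity of $e^{\kappa y}\F_{Y_n}(y)$ on $(-\infty,t']$ passes to the limit at continuity points, and then to all of $(-\infty,t]$ by right-continuity.
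\end{proof}

\subsection{Convolutions}

\begin{theorem}\label{thm:conv}
Let $k>1$. If $Y$ is \DM{} and $X$ is $k$-regular and independent of $Y$, then $X+Y$ is \DM{}. In particular, every finite sum of independent $k$-regular variables is \DM{}.
\end{theorem}

The proof has two steps. We first treat a capped Lomax summand by a direct comparison. We then show that any counterexample would produce one of this special form, up to a shift.

\begin{lemma}\label{lem:base}
Let $Y$ be \DM{} and independent of $Z$. Then $Y+\min(sZ,C)$ is \DM{} for all $s,C\in(0,\infty)$.
\end{lemma}

\begin{proof}
Put $X=\min(sZ,C)$ and $S=X+Y$, and suppose that $S$ satisfies \eqref{eq:hyp} at $(p,\kappa)$. After rescaling all variables we may take $\kappa=1$. With $\lambda:=1/(k-1)$ and $b(t):=\lambda(t+k)$, the hypothesis reads
\begin{equation}\label{eq:given}
0<D_S(p)-b(p)\F_S(p)=\ex\left[(S-p-b(p))\mathbf 1_{\{S>p\}}\right].
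\end{equation}
We must show that $S$ has a density $f_S\le\F_S$ on $(-\infty,p]$.

Let $T(x)=(1+x/s)^{-k}$, $v=-T'$ and $\eta=k/s$. Then $X$ has density $v$ on $[0,C)$ and an atom of mass $T(C)$ at $C$. For $0\le x<C$,
\begin{equation}\label{eq:lomax}
v(x)\le\eta T(x),\qquad D_X(x)=\lambda(s+x)T(x)-\lambda(s+C)T(C)\le\lambda(s+x)T(x)-\lambda sT(C).
\end{equation}

\emph{Step 1: splitting the range of $Y$.} Let $y_0\in[0,\infty]$ be the supremum of all $t\ge0$ with $D_Y(t)>b(t)\F_Y(t)$, with $y_0=0$ if there is none. By Definition \ref{def} and right-continuity,
\begin{equation}\label{eq:split}
Y\text{ has a density }f_Y\le\F_Y\text{ on }(-\infty,y_0),\qquad D_Y\le b\,\F_Y\text{ on }[y_0,\infty).
\end{equation}
If $p-C\ge y_0$, then $D_S(p)=\ex D_Y(p-X)\le b(p)\,\ex\F_Y(p-X)=b(p)\F_S(p)$, contrary to \eqref{eq:given}. Hence $p-C<y_0$.

\emph{Step 2: the density of $S$.} Fix $q\in[0,p]$. Let $\rho$ be the law of $q-Y$, which is carried by $(-\infty,q]$ because $Y\ge0$. Put $w(x):=\F_Y(q-x)=\rho((-\infty,x))$. Since $p-C<y_0$, the variable $S$ has on $(-\infty,p]$ the density
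\[f_S(q)=\int_{[0,C)}v\dd\rho+T(C)f_Y(q-C),\qquad\text{while}\qquad\F_S(q)=\int_0^Cvw\dd x+T(C)\F_Y(q-C).\]
By \eqref{eq:split}, $f_Y(q-C)\le\F_Y(q-C)$, and $\rho(\mathrm dx)\le w(x)\dd x$ on $\{x>q-y_0\}$. If $q<y_0$, this already gives $f_S(q)\le\F_S(q)$.

Assume now that $y_0\le q\le p$. Put $d:=p-q$ and $A:=C-d$, so that $A>q-y_0\ge0$. The range $[A,C)$ contributes a non-negative amount to $\F_S(q)-f_S(q)$. On $[0,A)$ we substitute $w(x)=w(0)+\rho([0,x))$ and use Fubini's theorem. This gives
\[\F_S(q)-f_S(q)\ge w(0)\left[1-T(A)\right]+\int_{[0,A)}\left[T(x)-T(A)-v(x)\right]\rho(\mathrm dx).\]
By \eqref{eq:lomax}, it therefore suffices to prove that
\begin{equation}\label{eq:J}
J:=w(0)\left[1-T(A)\right]+\int_{[0,A)}\left[(1-\eta)T(x)-T(A)\right]\rho(\mathrm dx)\ge0.
\end{equation}

\emph{Step 3: using the hypothesis.} We split the expectation in \eqref{eq:given} according to whether $Y>q$ or $Y\le q$.

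On $\{Y>q\}$, condition on $X=x$. If $x\le d$, then $p-x\ge q\ge y_0$, and the contribution is $D_Y(p-x)-b(p)\F_Y(p-x)\le0$. If $x>d$, then $Y>q$ implies $S>p$, and the contribution is
\[D_Y(q)+\left(x-d-b(p)\right)w(0)\le(x-d-\lambda d)\,w(0),\]
because $D_Y(q)\le b(q)w(0)$ and $b(p)-b(q)=\lambda d$. Since $d<C$, \eqref{eq:lomax} bounds the total contribution of $\{Y>q\}$ by
\[w(0)\left[D_X(d)-\lambda dT(d)\right]\le\lambda s\,w(0)\left[T(d)-T(C)\right].\]

On $\{Y\le q\}$, condition on $q-Y=x\in[0,q]$. Then $S>p$ means $X>x+d$, which is impossible for $x\ge A$. For $x<A$ we use \eqref{eq:lomax} and $x+d\le p$. The contribution is
\[D_X(x+d)-\lambda(p+k)T(x+d)\le\lambda s\left[(1-\eta)T(x+d)-T(C)\right].\]

Adding the two parts and dividing by $\lambda s$, we obtain from \eqref{eq:given} that
\begin{equation}\label{eq:Jd}
J_d:=w(0)\left[T(d)-T(A+d)\right]+\int_{[0,A)}\left[(1-\eta)T(x+d)-T(A+d)\right]\rho(\mathrm dx)>0.
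\end{equation}

\emph{Step 4: comparison.} The quantity $J_d$ is $J$ with $T$ shifted by $d$. The ratio $r(x):=T(x+d)/T(x)=\left(\frac{s+x}{s+x+d}\right)^k$ is positive and non-decreasing. Put $B:=r(0)$ if $\eta\ge1$, and $B:=r(A)$ if $\eta<1$. In both cases, for $0\le x<A$,
\[T(d)\le B,\qquad T(A+d)\ge BT(A),\qquad(1-\eta)T(x+d)\le B(1-\eta)T(x).\]
Hence $0<J_d\le BJ$, which proves \eqref{eq:J}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\varphi_1,\varphi_2$ be continuous on $[0,U]$, and let $X\le U$ be $k$-regular with $\ex\varphi_i(X)>0$ for $i=1,2$. Then the same two inequalities hold for some $X^*$ with values in $[0,U]$ that is either constant or of the form $L+\min(sZ,C)$, with $L\ge0$ and $s,C>0$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of $k$-regular laws on $[0,U]$. It is weakly compact, because convexity of $\F^{-1/k}$ passes to a weak limit at continuity points, and then everywhere by right-continuity. Among the laws in $\mathcal K$ that give $\varphi_1$ a mean of at least $\ex\varphi_1(X)$, consider those that maximize the mean of $\varphi_2$. Among these, choose one that maximizes $\int_0^U\F^2\dd x$. All three functionals are weakly continuous, so such a law exists. Let $\F$ be its tail and $H$ its upper endpoint.

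The convex function $u=\F^{-1/k}$ equals $1$ on $(-\infty,0)$. So there is a measure $\gamma\ge0$ on $[0,H)$ with
\[u(x)=1+\int(x-z)_+\,\gamma(\mathrm dz)\qquad(x<H).\]
If $\gamma=0$, the law is a point mass. If $\gamma$ is a single atom of mass $1/s$ at $L$, it is the law of $L+\min(sZ,H-L)$. It remains to exclude every other case.

In any other case, $\gamma$ is the sum of two non-zero measures on disjoint intervals. Correspondingly $u=1+u_1+u_2$, where $u_1,u_2$ are convex, non-decreasing, zero on $(-\infty,0]$ and linearly independent on $[0,H)$. For $\beta\in\mathbb R^2$ near $0$, put $\tilde u:=u+\beta_1u_1+\beta_2u_2$ and
\[\F_\beta:=u^{-k-1}\tilde u\ \text{ on }(-\infty,H),\qquad\F_\beta:=0\ \text{ on }[H,\infty).\]
On $(-\infty,H)$ we have $\F_\beta^{-1/k}=\Theta(u_1,u_2)$, where $\Theta:=\tilde u\,(u/\tilde u)^{1+1/k}$ is regarded as a function of $(u_1,u_2)\in[0,\infty)^2$. It is convex, being the perspective of a convex power composed with an affine map. Also $\Theta(0,0)=1$, and for small $\beta$,
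\[\frac{\partial\ln\Theta}{\partial u_i}=\frac{1+1/k}{u}-\frac{1+\beta_i}{k\tilde u}>0\]
everywhere, since $\tilde u\ge(1-\max_j|\beta_j|)u$. Hence $\F_\beta^{-1/k}$ is convex and non-decreasing in $x$, and $\F_\beta$ is the tail of a law in $\mathcal K$.

This law depends affinely on $\beta$. Choose a small $\beta\ne0$ for which $\pm\beta$ leave the mean of $\varphi_1$ unchanged. By maximality they also leave the mean of $\varphi_2$ unchanged. But $\F=(\F_\beta+\F_{-\beta})/2$, and $\F_\beta\neq\F_{-\beta}$ on a set of positive measure. So one of $\F_{\pm\beta}$ has a larger $L^2$ norm than $\F$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Assume first that $Y$ has no atoms and that $X\le U$ for some constant $U$. If $X+Y$ is not \DM{}, there are $\kappa>0$, $p\ge0$ and $q_1<q_2\le p$ such that the continuous functions
\begin{align*}
\varphi_1(x)&:=e^{\kappa q_1}\F_Y(q_1-x)-e^{\kappa q_2}\F_Y(q_2-x),\\
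\varphi_2(x)&:=(k-1)D_Y(p-x)-(p+k/\kappa)\F_Y(p-x)
\end{align*}
satisfy $\ex\varphi_i(X)>0$ for $i=1,2$. Take $X^*$ from Lemma \ref{lem:local}, independent of $Y$. Then $X^*+Y$ is not \DM{} either. This contradicts Lemma \ref{lem:base} together with Lemma \ref{lem:ops}(i).

An unbounded $X$ is handled by letting $U\to\infty$ in $\min(X,U)$ and using Lemma \ref{lem:ops}(ii). For general $Y$, take $Z$ independent of $(X,Y)$. Letting $C\to\infty$ in Lemma \ref{lem:base} shows that $Y+sZ$ is \DM{}, and it has no atoms. So $X+Y+sZ$ is \DM{}, and we let $s\to0$.

The last statement follows by induction from $Y=0$, which is \DM{} because it never satisfies \eqref{eq:hyp}.
\end{proof}

\begin{remark}
Theorem \ref{thm:conv} and Lemma \ref{lem:ops} can be alternated. Suppose that demand evolves as $\alpha_{j+1}=\phi_j(\alpha_j)+X_{j+1}$ from a constant $\alpha_0\ge0$, with maps $\phi_j$ as in Lemma \ref{lem:ops}(i) and independent $k$-regular shocks. Then every $\alpha_j$ is \DM{}.
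\end{remark}

\subsection{Optimal Prices in Pooled Markets}

\begin{theorem}\label{thm:pool}
Let $X_1,\dots,X_n$ be independent and $k$-regular, and let $\alpha=X_1+\dots+X_n$ have mean $\mu>0$.
\begin{enumerate}
\item If $k\ge4$, the conclusions of Theorem \ref{thm:price}(i) hold for all $0\le c\le(1-4/k)\ex\alpha$. This remains true if an independent, continuous DMRD variable is added to $\alpha$, and for infinite sums with finite mean.
\item For every $k>2$ there is $\varepsilon(k)>0$ such that these conclusions hold for $c=0$ whenever $\ex X_i\le\varepsilon(k)\mu$ for all $i$. In particular, they hold for $n\ge1/\varepsilon(k)$ identically distributed summands.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) combines Theorems \ref{thm:price} and \ref{thm:conv} with Lemmas \ref{lem:dmrd} and \ref{lem:ops}(ii).

For (ii), normalize $\mu=1$ and let $\ex X_i\le\varepsilon$ for all $i$. Below, implied constants depend only on $k$, and $\varepsilon$ is small in terms of $k$. Lemma \ref{lem:regular} gives $\operatorname{Var}\alpha=O\left(\sum_i(\ex X_i)^2\right)=O(\varepsilon)$. Fix $\tau$ with
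\[1/2<\tau<\min(2/3,\,1-1/k).\]
By Theorem \ref{thm:conv} and Lemma \ref{lem:locate}, $\m_\alpha(p)<p$ on $[\tau,H)$. So $R$ is strictly decreasing there.

Distribute the summands among three groups, assigning each in turn to the group with the smallest current mean. The group totals $S_1,S_2,S_3$ have means $\mu_j$ within $\varepsilon$ of $1/3$, and each is \DM{}. At $t=\tau\mu_j$,
\[(k-1)\m_{S_j}(t)-t\ge(k-1)(\mu_j-t)-t=(k-1-k\tau)\mu_j>0.\]
So $S_j$ has a density bounded by $O(1)$ on $[0,\tau\mu_j]$.

If $\alpha\le\tau$, then for some $j$ both $S_j\le\tau\mu_j$ and $\alpha-S_j\le\tau$. Since $\tau<2/3$, Chebyshev's inequality gives $P(\alpha-S_j\le\tau)=O(\varepsilon)$. Conditioning on $\alpha-S_j$, we obtain for every Borel set $E\subseteq[0,\tau]$ that
\[P(\alpha\in E)\le\sum_{j=1}^3O(1)\,|E|\,P(\alpha-S_j\le\tau)=O(\varepsilon)|E|.\]
Thus $f_\alpha=O(\varepsilon)$ and $\F_\alpha=1-O(\varepsilon)$ on $[0,\tau]$. Hence $R''(p)=pf_\alpha(p)-2\F_\alpha(p)<0$ almost everywhere on this interval. Since $R'(0)=1$ and $R'(\tau)<0$, the conclusions follow.
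\end{proof}

The tail index in (ii) cannot be taken below $2$, because one Lomax summand with $k<2$ makes revenue unbounded. Nor can the condition on the shares be removed.

\begin{example}[Two Lomax markets]\label{ex:two}
Let $\alpha=Z+sZ'$ with $Z,Z'$ independent Lomax variables, and let $c=0$. For independent $X,Y\ge0$ and $p\ge0$,
\[D_{X+Y}(p)=D_X(p)+D_Y(p)+\int_0^p\F_X(x)\F_Y(p-x)\dd x.\]
Take first $k=2$. For $s=1$, partial fractions give
\[R(p)=\frac{2p}{p+1}+\frac{2p^2}{(p+1)(p+2)^2}+\frac{4p\ln(p+1)}{(p+2)^3}=2+\frac{4\ln p}{p^2}+O(p^{-2}).\]
So $R(p_1)>2$ for some $p_1$. By continuity we can fix $s\ne1$ near $1$ with $R(p_1)>1+s^2$.

For this $s$, splitting the integral at $p/2$ and using dominated convergence shows that it is asymptotic to $(s+s^2)/p^2$. Therefore
\[R(p)=1+s^2-\frac{(1+s)(1-s)^2}{p}+o(1/p).\]
Hence there are $p_1<p_2<p_3$ with $R(p_1)>R(p_2)<R(p_3)$. These strict inequalities persist for all $k>2$ close enough to $2$, and for such $k$ we have $R(p)\to0$ as $p\to\infty$. Both summands are then $k$-regular and IGFR, with finite variance, but the pooled revenue has at least two local maxima.
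\end{example}

\section{Discussion: Summary, Limitations \& Open Questions}
The monotonicity conditions used in pricing constrain the hazard rate locally, and a sum of heavy-tailed variables can violate them by an arbitrary margin. Inequality \eqref{eq:main} instead allows a margin that grows with the distance from zero. In this form the information passes through any number of $k$-regular additions with no loss in the constants. For $k\ge4$, a modeller can therefore check $(1/\h)'\le1/k$ on each component and conclude that the revenue-maximizing price is unique, without computing the law of the total.

The results have several limitations. The components must be independent and non-negative. They are added before demand is cut off at zero, so the theorem does not cover separate markets that each stop buying at their own price, which is a mixture problem. Theorem \ref{thm:price} admits only unit costs up to $(1-4/k)\ex\alpha$. Components with an infinite density at zero, such as gamma variables with shape below $1$, are IGFR but not $k$-regular. So the new class complements the DGMRD class and does not contain it.

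Two questions remain open. The first is the infimum of the $k$ for which every sum of independent $k$-regular variables has unimodal revenue. Theorem \ref{thm:pool} and Example \ref{ex:two} place it in $(2,4]$, and Theorem \ref{thm:price}(ii) shows that \eqref{eq:main} alone cannot lower the upper bound. The second concerns the single-unit revenue $p\F(p)$, which governs bundle pricing and wholesale pricing to a newsvendor. Its second-order condition involves the slope of the density, which \eqref{eq:main} does not control, and we prove no uniqueness result for it.

\end{document}
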